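# NONLOCAL CONVERGENCE OF SHRINKING DIMER DYNAMICS UNDER A SPECTRAL GAP CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearly stable steady states of the shrinking dimer dynamics (SDD) are known to correspond to the index-1 saddle points of the energy. We prove a nonlinear and nonlocal counterpart of this fact. Let $E$ be a $C^3$ energy on an open subset of $\mathbb R^d$, with nondegenerate critical points and with third derivative bounded by $M$. Let $\lambda_1\le\lambda_2$ be the two lowest Hessian eigenvalues, and let $\tau$ be the ratio of the relaxation constants for rotation and translation. Suppose that a trajectory stays in a compact set on which
$$(\lambda_2-\lambda_1)^2>\big(\sqrt3+\sqrt{3+2\tau}\big)^2M|\nabla E|,$$
and that the initial dimer is short enough and no stiffer along its axis than across it. Then the trajectory converges to a critical point, which has index 1 except for a null set of initial data. No sign condition is placed on the eigenvalues. The coefficient is optimal up to an absolute factor for all $\tau$, and asymptotically optimal as $\tau\to\infty$. When a fixed number separates $\lambda_1$ from $\lambda_2$, a second criterion with an optimal constant applies. It yields explicit regions of attraction, which may reach into convex wells. Both criteria remain valid for the modified Euler scheme with a sufficiently small time step.

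**Key words.** saddle point search, shrinking dimer dynamics, gentlest ascent dynamics, spectral gap, nonlinear stability, convergence analysis

**AMS subject classifications.** 37N30, 37M05, 34D20, 65P40

## 1. Introduction

Rates of nucleation and of chemical reactions are governed by transition states, which generically are saddle points of Morse index 1. If two end states are available, such points can be computed by evolving a path, as in the string method [2]. Otherwise one walks on the energy surface from a single state, climbing along a soft direction and descending along the others. The dimer method [5] and the gentlest ascent dynamics (GAD) [3] are of this kind.

Zhang and Du [12] formulated the dimer method as a differential system, the SDD. Their main theorem [12, Theorem 2.1] identifies its linearly stable steady states with the index-1 saddles. They proved global convergence for one quadratic energy and asked for general classes of energies on which convergence can be guaranteed.

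Much of the later theory is local. Gould, Ortner, and Packwood [4] proved local convergence of a dimer iteration, and Du and Shi [1] did so for schemes with one orientation update per step. Shi, Zhang, Zheng, and Zhu [8] found an explicit ball of attraction for the coupled dynamics, which shrinks as the condition number of the Hessian grows. Su et al. [10] constructed nonlocal connecting trajectories for a modified dynamics that incorporates the gradient flow.

The closest work is that of Levitt and Ortner [6] on the GAD, which is the SDD with a dimer of length zero. They consider a compact component of a sublevel set of $|\nabla E|$ on which $\lambda_1<0<\lambda_2$. They prove convergence from its interior if the rotation is sufficiently fast and the initial orientation sufficiently accurate [6, Theorem 3]. They also construct nonconvergent motions near points where $\lambda_1=\lambda_2$, so some hypothesis on the energy is unavoidable.

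In this paper we show that, for a short and suitably oriented dimer, bounded motion can fail to converge only by visiting places where the gap $\lambda_2-\lambda_1$ is small relative to the force. The precise statement is Theorem 2.4. It applies to the unmodified SDD with arbitrary relaxation constants. Its hypotheses involve neither the dimension, nor the largest eigenvalue, nor the signs of $\lambda_1$ and $\lambda_2$, so the trajectory may cross convex regions and regions of higher index. We know of no earlier convergence theorem for the SDD or the GAD with these features.

Theorem 2.4 assumes that the trajectory stays in a compact set. Theorem 2.5 gives a second criterion under which confinement can also be proved. It extends the convergence statement of [6, Theorem 3] to short dimers of positive length and to regions where the index is not 1, with explicit conditions on the rotation speed and the orientation.

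The proofs compare the curvature along the dimer with the least curvature across it. Their difference obeys a Riccati inequality, and a large enough difference produces a monotone quantity along the trajectory. We borrow the use of $|\nabla E|^2$ as a Lyapunov function from [6], a residual bound from Temple [11], and a majorant argument from the Newton–Kantorovich theorem [7].

Section 2 treats the continuous dynamics and section 3 its time discretization. Section 4 contains the examples that establish sharpness, together with an application. Concluding remarks are in section 5.

## 2. Shrinking dimer dynamics

We first recall the system and derive some differential inequalities. The convergence theorems follow.

### 2.1. Formulation of the SDD

Let $D\subset\mathbb R^d$ be open, with $d\ge2$. Throughout, $E\in C^3(D)$ has only nondegenerate critical points, and the trilinear form $\nabla^3E$ has norm at most $M$ on $D$, where $M>0$. We write $g=\nabla E(x)$ and $H=\nabla^2E(x)$. The eigenvalues of $H$ are $\lambda_1\le\dots\le\lambda_d$, and
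$$\gamma=\lambda_2-\lambda_1 .$$

Fix $\alpha\in[1,2]$. A dimer with center $x$, unit orientation $v$, and length $l$ has endpoints $x_1=x+(\alpha-1)lv$ and $x_2=x+(\alpha-2)lv$. Put $F_i=-\nabla E(x_i)$ and $F_\alpha=(2-\alpha)F_1+(\alpha-1)F_2$. With $Q_v=I-2vv^T$ and $P_v=I-vv^T$, the SDD is
$$\mu_1\dot x=Q_vF_\alpha,\qquad \mu_2\dot v=P_v(F_1-F_2)/l,\qquad \mu_3\dot l=-\Gamma'(l),\tag{2.1}$$
where $\mu_1,\mu_2,\mu_3>0$. The initial state is $(x_0,v_0,l_0)$.

As in [12, section 2.2], $\Gamma$ is $C^2$ with $\Gamma'(0)=0$, $\Gamma''(0)>0$, and $\Gamma'(l)>0$ for $l>0$. Thus $l$ decreases exponentially, and $\int_0^\infty l^2\,dt=O(l_0^2)$ as $l_0\to0$. Whenever a compact set $K\subset D$ is considered, we take $l_0<\operatorname{dist}(K,\partial D)$. Since
$$(F_1-F_2)/l=-\int_{\alpha-2}^{\alpha-1}H(x+slv)\,v\,ds,$$
the vector field extends in a $C^1$ way across $l=0$. We allow $l_0=0$, which gives the GAD.

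Measure time in units of $\mu_1$ and set $\tau=\mu_2/\mu_1$. The first two equations of (2.1) become
$$\dot x=-Q_v(g+e),\qquad \tau\dot v=-P_v(Hv+f),\tag{2.2}$$
where, by Taylor's formula,
$$|e|\le\tfrac12(\alpha-1)(2-\alpha)Ml^2\le Ml^2/8,\qquad |f|\le Ml/2.\tag{2.3}$$
Below, $C$ denotes constants that are independent of time and uniform for small $l_0$.

### 2.2. Curvatures along and across the dimer

Define
$$\rho=v^THv,\qquad \sigma=\min_{w\perp v,\ |w|=1}w^THw,\qquad k=\frac{\sigma-\rho}{\gamma},$$
the last where $\gamma>0$. The minimax principle gives $\rho\ge\lambda_1$ and $\sigma\le\lambda_2$. Hence $k\le1$, with equality when $v$ is a lowest eigenvector. The condition $k\ge0$ says that no perpendicular direction is softer than $v$.

Let $w$ attain the minimum, and put $r=P_vHv$ and $\beta=v^THw$. Then
$$Hv=\rho v+r,\qquad Hw=\sigma w+\beta v.$$

LEMMA 2.1. *For every $x\in D$ and every unit vector $v$,*
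$$|r|^2\ge(\rho-\lambda_1)(\lambda_2-\rho),\qquad \beta^2\ge(\sigma-\lambda_1)(\lambda_2-\sigma),\tag{2.4}$$
$$2|r|^2+2\beta^2\ge\gamma^2-(\sigma-\rho)^2.\tag{2.5}$$

*Proof.* The matrix $(H-\lambda_1I)(H-\lambda_2I)$ is positive semidefinite. Testing it with $v$ and $w$ gives (2.4), which is Temple's inequality.

Put $m=(\rho+\sigma)/2$ and $\Delta=\sigma-\rho$. Maximizing the Rayleigh quotient over the span of $v$ and $w$ gives
$$\lambda_2\le m+\sqrt{\Delta^2/4+\beta^2}.$$
For $y=av+z$ with $z\perp v$ we have $y^THy\ge\rho a^2-2|r||a||z|+\sigma|z|^2$, and therefore
$$\lambda_1\ge m-\sqrt{\Delta^2/4+|r|^2}.$$
Subtracting and squaring, we obtain $\gamma^2\le2(\Delta^2/4+\beta^2)+2(\Delta^2/4+|r|^2)$. ∎

The next lemma does not assume (2.3), so that it can also be used for the discrete scheme.

LEMMA 2.2. *Let $(x,v)$ be a locally Lipschitz curve with $|v|=1$ that satisfies (2.2) for some $e$ and $f$. For almost every $t$ and every $c\in\mathbb R$,*
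$$\tau\dot\rho\le-2|r|(|r|-|f|)+\tau M|\dot x|,\tag{2.6}$$
$$\tau\dot\sigma\ge2|\beta|(|\beta|-|f|)-\tau M|\dot x|,\tag{2.7}$$
$$g^T\dot g-c\dot E\le-\min\{c-\rho,\sigma-c\}|g|^2+\|H-cI\|\,|e|\,|g|.\tag{2.8}$$
*Where $\gamma>0$ and $|f|\le\gamma$, we also have*
$$\tau\dot k\ge\gamma(1+|k|)(1-|k|-\eta),\qquad \eta=\frac{2|f|}{\gamma}+\frac{2\tau M|\dot x|}{\gamma^2}.\tag{2.9}$$

*Proof.* We have $\tau\dot\rho=-2r^T(r+f)+\tau v^T\dot Hv$ and $\|\dot H\|\le M|\dot x|$. This gives (2.6).

The function $\sigma$ is locally Lipschitz. Fix a time $t$ at which $x$, $v$, and $\sigma$ are differentiable, and let $w$ be a minimizer at that time. The Rayleigh quotient of $H(x(t'))$ at $P_{v(t')}w$ is at least $\sigma(t')$, with equality at $t'=t$. The two functions therefore have the same derivative at $t$. The derivative of $P_{v(t')}w$ there is $(\beta+w^Tf)v/\tau$. Hence
$$\tau\dot\sigma=2\beta(\beta+w^Tf)+\tau w^T\dot Hw,$$
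which gives (2.7).

The left side of (2.8) equals $g^T(H-cI)\dot x$. Write $g=av+z$ with $z\perp v$, so that $Q_vg=-av+z$. The cross terms cancel, leaving
$$g^T(H-cI)Q_vg=(c-\rho)a^2+z^T(H-cI)z.$$
This proves (2.8).

For (2.9), let $N=(2|r|^2+2\beta^2)^{1/2}$ and $\Delta=\sigma-\rho$. Then $|r|+|\beta|\le N$ and $2N\le N^2/\gamma+\gamma$. By (2.5)–(2.7),
$$\begin{aligned}\tau\dot\Delta&\ge N^2-2N|f|-2\tau M|\dot x|\\&\ge(1-|f|/\gamma)N^2-|f|\gamma-2\tau M|\dot x|\\&\ge\gamma^2-\Delta^2-2|f|\gamma-2\tau M|\dot x|.\end{aligned}$$
Weyl's inequality gives $|\dot\gamma|\le2M|\dot x|$. Since $\gamma\dot k=\dot\Delta-k\dot\gamma$, we get
$$\tau\gamma\dot k\ge\gamma^2(1-k^2)-2|f|\gamma-2\tau M|\dot x|(1+|k|),$$
and (2.9) follows. ∎

Next we show that a sufficient separation of the two curvatures drives the force to zero. For the SDD itself, the functions $p$ and $q$ below will be $\rho$ and $\sigma$.

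LEMMA 2.3. *Let $K\subset D$ be compact, and let $M'>0$ and $0<\kappa\le1$ satisfy $12M'|g|<\kappa^2\gamma^2$ on $K$. Let $x:[T,\infty)\to K$ be Lipschitz. Suppose that there are bounded, locally Lipschitz functions $p,q$ and an integrable function $\omega\ge0$ such that, almost everywhere,*

1. *$q-p\ge\kappa\gamma$;*
2. *$\dot p\le M'|g|+\omega$, $\ \dot q\ge-M'|g|-\omega$, and $|\dot\gamma|\le2M'|g|+\omega$;*
3. *$g^T\dot g-c\dot E\le-\min\{c-p,q-c\}|g|^2+\omega|g|$ for $c=0$ and for all $c\in[p,q]$.*

*Then $g\to0$ as $t\to\infty$.*

*Proof.* By compactness, $\gamma$ and $\kappa^2\gamma^2-12M'|g|$ have positive lower bounds on $K$. We distinguish three cases.

*Case 1: $p+q$ vanishes at times $t_n\to\infty$.* Put $b=\min\{-p,q\}$ and $Y=b^2-2M'|g|$. Condition 2, and condition 3 with $c=0$, give
$$\dot b\ge-M'|g|-\omega,\qquad \frac{d}{dt}|g|\le-b|g|+\omega.\tag{2.10}$$
As long as $b>0$, it follows that
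$$\dot Y\ge-2(b+M')\omega.\tag{2.11}$$
At time $t_n$ we have $b\ge\kappa\gamma/2$. So $Y(t_n)\ge\kappa^2\gamma^2/12\ge2b_1^2$ for some $b_1>0$ independent of $n$. Choose $n$ so large that $2(\sup|b|+M')\int_{t_n}^\infty\omega\,dt\le b_1^2$. Then $b^2\ge Y\ge b_1^2$ for as long as $b$ stays positive, and hence $b\ge b_1$ for all $t\ge t_n$. Now (2.10) gives $g\to0$.

*Case 2: $p+q>0$ for all large $t$.* Then $q\ge\kappa\gamma/2$. Define
$$c(t)=q-\frac{\kappa\gamma}{4},\qquad U=E-\frac{|g|^2}{2c(t)}.$$
Each of $c$, $c-p$, and $q-c$ is at least $\kappa\gamma/4$, and $\dot c\ge-\frac32M'|g|-2\omega$. Consequently
$$\dot U=-\frac{g^T\dot g-c\dot E}{c}+\frac{|g|^2\dot c}{2c^2}\ \ge\ \frac{\kappa^2\gamma^2-12M'|g|}{4c\kappa\gamma}\,|g|^2-C\omega.$$
Both $U$ and $c$ are bounded, so $|g|^2$ is integrable. Since $g$ is Lipschitz in time, $g\to0$.

*Case 3: $p+q<0$ for all large $t$.* Take $c(t)=p+\kappa\gamma/4$ and define $U$ by the same formula. Now $-c$, $c-p$, and $q-c$ are at least $\kappa\gamma/4$, and $\dot c\le\frac32M'|g|+2\omega$. Hence
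$$\dot U\le-\frac{\kappa^2\gamma^2-12M'|g|}{4|c|\kappa\gamma}\,|g|^2+C\omega,$$
and we conclude as in Case 2. ∎

### 2.3. Convergence under a spectral gap condition

Set
$$\Lambda(\tau)=\big(\sqrt3+\sqrt{3+2\tau}\big)^2=2\tau+6+2\sqrt{9+6\tau}.$$
The following is our main result.

THEOREM 2.4. *Let $K\subset D$ be compact, and assume that*
$$(\lambda_2-\lambda_1)^2>\Lambda(\tau)\,M\,|\nabla E|\quad\text{on }K.\tag{2.12}$$
*Fix $l_0\ge0$ such that*
$$\eta_0:=\max_K\left\{\frac{Ml_0}{\gamma}+\frac{2\tau M(|g|+Ml_0^2/8)}{\gamma^2}\right\}<1.\tag{2.13}$$
*Consider the solutions of (2.1) with $k(x_0,v_0)>\eta_0-1$ and $x(t)\in K$ for all $t\ge0$. Then*

1. *each of them converges to a steady state $(x^*,v^*,0)$, where $\nabla E(x^*)=0$ and $v^*$ is a unit eigenvector for $\lambda_1(x^*)$;*
2. *the initial data $(x_0,v_0)$ for which $x^*$ is not an index-1 saddle form a null set in $D\times S^{d-1}$.*

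Since $\Lambda(\tau)>2\tau$, condition (2.13) follows from (2.12) for all small $l_0$. Every initial orientation with $\rho\le\sigma$ is admissible.

*Proof. Step 1: the curvatures separate.* Let $\varepsilon=\max_KM|g|/\gamma^2$. Condition (2.12) says $\varepsilon<1/\Lambda(\tau)$, which is equivalent to $\sqrt{12\varepsilon}<1-2\tau\varepsilon$. Fix $\kappa$ strictly between these last two numbers.

By (2.3), the quantity $\eta$ in (2.9) satisfies $\eta\le\eta_0$ at all times, so in particular $|f|\le\gamma$. It also satisfies $\limsup_{t\to\infty}\eta\le2\tau\varepsilon<1-\kappa$. Put $k_1=\min\{k(0),0\}$, so that $1-|k_1|-\eta_0>0$. The right side of (2.9) is positive when $k$ is near $k_1$, and thus $k\ge k_1$ at all times. For large $t$ it has a positive lower bound whenever $k_1\le k\le\kappa$. Therefore $k\ge\kappa$ from some time on.

*Step 2: the force tends to zero.* Apply Lemma 2.3 with $p=\rho$, $q=\sigma$, $M'=M$, and $\omega=Cl^2$. We have $12M|g|<\kappa^2\gamma^2$ by the choice of $\kappa$, and condition 1 is Step 1. Condition 2 follows from (2.3), (2.6), (2.7), and Weyl's inequality, because $2y(y-|f|)\ge-|f|^2/2$ for all real $y$. Condition 3 follows from (2.3) and (2.8). Hence $g\to0$.

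*Step 3: the dimer converges.* The limit set of $x(t)$ is connected and consists of critical points, of which $K$ contains finitely many. So $x(t)\to x^*$, and $\dot x\to0$. For large $t$ and some $\delta>0$ we have $\lambda_2-\rho\ge\sigma-\rho\ge\delta$. By (2.6),
$$\tau\dot\rho\le-\tfrac12|r|^2+o(1).\tag{2.14}$$
Combining this with (2.4) and $|\dot\lambda_1|\le M|\dot x|$ gives
$$\tau\frac{d}{dt}(\rho-\lambda_1)\le-\frac\delta2(\rho-\lambda_1)+o(1).$$
Thus $\rho\to\lambda_1(x^*)$. This eigenvalue is simple, so $v(t)$ converges to one of its two unit eigenvectors.

*Step 4: the exceptional set.* At $(x^*,v^*,0)$, the Jacobian of (2.1) on $D\times S^{d-1}\times\mathbb R$ is block triangular. The eigenvalue for $l$ is negative. Those for $v$ are $(\lambda_1-\lambda_j)/\tau<0$, $j\ge2$. Those for $x$ are $\lambda_1,-\lambda_2,\dots,-\lambda_d$. The steady state is therefore hyperbolic, and it has an unstable direction unless $x^*$ has index 1.

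We use the stable manifold theorem [9]. Near a hyperbolic fixed point of a $C^1$ flow or local diffeomorphism, the points whose forward orbits remain nearby form a $C^1$ manifold tangent to the stable subspace, and those orbits converge to the fixed point. Here the unstable subspace lies in $\{l=0\}$, so this manifold is locally transversal to the slices $\{l=\text{const}\}$. If there is an unstable direction, it meets each slice in a null set.

A solution converging to the steady state lies on this manifold at some integer time. The flow acts between slices by local diffeomorphisms, so preimages of null sets are null. A countable union over integer times and steady states completes the proof. ∎

For the quadratic energy of [12, Theorem 2.2], $H=\operatorname{diag}(-1,1,\dots,1)$ is constant and (2.9) holds with $\eta=0$. In that case $k=\cos2\psi$, where $\psi$ is the angle between $v$ and the first axis. Thus $k\to1$ unless $v_0$ is perpendicular to that axis, and (2.8) with $c=0$ recovers that theorem.

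### 2.4. Explicit regions of attraction

If one number $c$ separates $\lambda_1$ from $\lambda_2$ throughout a region, a single Lyapunov function is available:
$$V_c=\tfrac12|\nabla E|^2-cE.$$

THEOREM 2.5. *Let $K\subset D$ be compact, let $c\in\mathbb R$, and assume that*
$$\tau M|\nabla E|<2(c-\lambda_1)(\lambda_2-c)\quad\text{on }K.\tag{2.15}$$
*Let $Z\subset K\times S^{d-1}$ be a compact set of initial data on which $\rho<c<\sigma$. Then the following statements hold for all sufficiently small $l_0\ge0$.*

1. *Both conclusions of Theorem 2.4 hold for the solutions that start in $Z$ and stay in $K$.*
2. *If $V_c(x_0)<\min_{\partial K}V_c$ on $Z$, then every solution starting in $Z$ stays in $K$.*

*Proof.* By compactness there are $\delta,\bar l>0$ with two properties. First, $\rho\le c-\delta$ and $\sigma\ge c+\delta$ on $Z$. Second, for $|c'-c|\le\delta$ the function $\Pi=(c'-\lambda_1)(\lambda_2-c')$ is positive on $K$ and satisfies
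$$2\Pi-M\bar l\sqrt\Pi>\tau M(|g|+M\bar l^{\,2}/8).\tag{2.16}$$

Let $l_0\le\bar l$. Then $|f|\le M\bar l/2<\sqrt\Pi$, and $y(y-|f|)$ increases for $y\ge|f|$. Use (2.4) and (2.16) with $c'=\rho$ in (2.6), and with $c'=\sigma$ in (2.7). Almost everywhere, we find $\dot\rho<0$ when $|\rho-c|\le\delta$, and $\dot\sigma>0$ when $|\sigma-c|\le\delta$. So $\rho\le c-\delta$ and $\sigma\ge c+\delta$ as long as $x\in K$. By (2.8),
$$\dot V_c\le-\delta|g|^2+Cl^2.\tag{2.17}$$

If $x$ stays in $K$, then $|g|^2$ is integrable and $g\to0$. Steps 3 and 4 above give the first statement. For the second, (2.17) gives $V_c(x(t))\le V_c(x_0)+Cl_0^2$. For small $l_0$ this prevents $x$ from reaching $\partial K$. ∎

The setting of [6, Theorem 3] is the case $c=0$ and $l_0=0$. There our conditions read $\tau M|\nabla E|<2|\lambda_1|\lambda_2$ and $\rho<0<\sigma$. For $c>0$, the set $K$ may contain local minima of $E$; see section 4.2.

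Case 1 of Lemma 2.3 also provides a test that uses only $M$ and the data at the initial point, and does not involve $\tau$.

COROLLARY 2.6. *Let $D=\mathbb R^d$. Suppose that $b_0=\min\{-\rho,\sigma\}$ is positive at $(x_0,v_0)$ and that $2M|\nabla E(x_0)|<b_0^2$. Then, for any $\mu_1,\mu_2,\mu_3>0$ and all sufficiently small $l_0$, the center $x(t)$ converges to an index-1 saddle.*

*Proof.* Define $b_1>0$ by $2b_1^2=b_0^2-2M|g(0)|$. In the closed ball of radius $1+|g(0)|/b_1$ about $x_0$, (2.10) and (2.11) hold with $p=\rho$, $q=\sigma$, $M'=M$, and $\omega=Cl^2$. For small $l_0$, (2.11) gives $b\ge b_1$ while $x$ is in the ball. By (2.10), the length of the path is then at most $|g(0)|/b_1+Cl_0^2$, so $x$ never leaves the ball. Hence $g\to0$ and Step 3 applies. At the limit, $\lambda_1\le-b_1$ and $\lambda_2\ge b_1$. ∎

The constant is that of the Newton–Kantorovich theorem, and it cannot be improved. Indeed, the energy $Gz_1-\frac12b_0z_1^2+\frac16Mz_1^3+\frac12b_0\sum_{i>1}z_i^2$ has no critical point when $2MG>b_0^2$.

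## 3. Time discretization of the SDD

Let $\Gamma(l)=l^2/2$ and $h=\Delta t/\mu_1$. The modified Euler scheme of [12, section 3.2] performs one rotation per translation:
$$x^{n+1}=x^n+hQ_{v^n}F_\alpha^n,\qquad \tilde v^{n+1}=v^n+\frac{h}{\tau}\,\frac{F_1^n-F_2^n}{l^n},\qquad v^{n+1}=\frac{\tilde v^{n+1}}{|\tilde v^{n+1}|},\tag{3.1}$$
with $l^{n+1}=l^n/(1+\Delta t/\mu_3)$.

THEOREM 3.1. *Assume (2.12) and (2.13), and fix $k_0>\eta_0-1$. For all sufficiently small $h$, both conclusions of Theorem 2.4 hold for the sequences (3.1) with $k(x^0,v^0)\ge k_0$ and $x^n\in K$ for all $n$. Likewise, under the hypotheses of Theorem 2.5, both of its statements hold for (3.1) when $h$ and $l_0$ are sufficiently small.*

*Proof.* In this proof $C$ is also independent of $h$. The hypotheses are strict inequalities, so they persist on a small compact neighborhood of $K$. For small $h$ this neighborhood contains the segments $[x^n,x^{n+1}]$. We compute $\varepsilon$ and $\eta_0$ on it.

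*Interpolation.* For $t=nh+\theta$ with $0\le\theta<h$, define $x(t)$ and $v(t)$ by (3.1) with $\theta$ in place of $h$, and put $l(t)=l^n$. A subscript $n$ denotes a quantity at the $n$th iterate, so that $e_n$ and $f_n$ obey (2.3). Write $H_nv^n+f_n=\bar\rho v^n+\bar r$ with $\bar r\perp v^n$. Then $|\bar r-r_n|\le Ml/2$, and $v(t)$ is the normalization of $v^n-\theta\bar r/(\tau-\theta\bar\rho)$. Therefore
$$|x-x^n|\le Ch(|g_n|+l^2),\qquad |v-v^n|+|\tau\dot v+\bar r|\le Ch|\bar r|.$$
Since $g$ and $r$ are Lipschitz functions of $x$ and $(x,v)$, respectively,
$$|g-g_n|\le Ch(|g_n|+l^2),\qquad |r-r_n|\le Ch(|r_n|+|g_n|+l).$$
The interpolant satisfies (2.2) with $e=Q_vQ_{v^n}(g_n+e_n)-g$ and $f=-\tau\dot v-r$. For small $h$ we conclude that
$$|e|\le Ml^2/8+Ch(|g|+l^2),\qquad |f|\le Ml/2+Ch(|r|+|g|+l).\tag{3.2}$$

*Convergence.* By (3.2), $\eta\le\eta_0+Ch$ and $\limsup\eta\le2\tau\varepsilon+Ch$. Fix $\kappa$ as in Step 1 of Theorem 2.4. For small $h$, that step again gives $k\ge\kappa$ from some time on. Inserting (3.2) into (2.6) and (2.7) yields
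$$\begin{aligned}\dot\rho&\le-\frac{|r|^2}{2\tau}+(M+Ch)|g|+Cl^2,\\ \dot\sigma&\ge-Ch^2|r|^2-(M+Ch)|g|-Cl^2.\end{aligned}\tag{3.3}$$

Set $p=\rho+C_1h$ and $q=\sigma-h\rho-C_1h$. In $\dot q$, the term $h|r|^2/(2\tau)$ dominates $Ch^2|r|^2$. So condition 2 of Lemma 2.3 holds with $M'=M+Ch$ and $\omega=Cl^2$. Choose $C_1$, independently of $h$, large enough to absorb the additional term $Ch|g|^2$ that (3.2) produces in (2.8). Then condition 3 holds. Condition 1 holds with $\kappa-Ch$ in place of $\kappa$, and $12M'|g|<(\kappa-Ch)^2\gamma^2$ for small $h$. Hence $g\to0$. Since (3.3) now implies (2.14), Step 3 gives convergence.

*The exceptional set.* In the $C^1$ norm, the one-step map equals the identity plus $h$ times the SDD vector field, up to $O(h^2)$. For small $h$ it is a local diffeomorphism that maps slices $\{l=\text{const}\}$ to slices. The finitely many possible limits are hyperbolic fixed points with the same unstable dimensions as before. Step 4 therefore applies.

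*The second assertion.* The strict inequality (2.16) tolerates the $O(h)$ terms in (3.2), so $\rho\le c-\delta$ and $\sigma\ge c+\delta$ persist. Inequality (2.17) then holds with $\delta-Ch$ in place of $\delta$, and $\sum_nh(l^n)^2\le Cl_0^2$. These facts give confinement and $g\to0$ as in Theorem 2.5. The limit and the exceptional set are treated as above. ∎

## 4. Examples and applications

### 4.1. Sharpness in two dimensions

Let $\Lambda^*(\tau)$ be the infimum of the constants $\Lambda$ for which the following is true for all $E$ and $K$: if $\gamma^2>\Lambda M|g|$ on $K$, then for all sufficiently small $l_0\ge0$, every solution with $k(x_0,v_0)\ge0$ that stays in $K$ converges. Theorem 2.4 gives $\Lambda^*(\tau)\le\Lambda(\tau)$.

THEOREM 4.1. *There is an absolute constant $c_0>0$ such that $\Lambda^*(\tau)\ge\max\{2\tau,c_0\}$ for all $\tau>0$. In particular, $\Lambda/\Lambda^*$ is bounded and tends to 1 as $\tau\to\infty$. Moreover, for every $\tau>0$, the first statement of Theorem 2.5 fails if the factor 2 in (2.15) is increased.*

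*Proof. A radial energy.* We use a polar reduction like that of [6, section 3.5]. Let $E=\Phi(R)$, with $R=|x|$, on a thin annulus about the unit circle. Here $\Phi$ is a cubic polynomial with
$$\Phi'(1)=1,\qquad\Phi''(1)=1+2\tau,\qquad\Phi'''(1)=-2\tau.$$
On the circle, $|g|=1$, $\lambda_1=1$, and $\lambda_2=1+2\tau$. Identify the radial and angular unit vectors with $1,i\in\mathbb C$. The third derivative on the circle is then $-2\tau\operatorname{Re}(\xi_1\xi_2\xi_3)$, of norm $2\tau$. Take $c=1+\tau$ and let $M$ be the supremum of $\|\nabla^3E\|$ on the annulus. As the annulus shrinks,
$$\frac{\gamma^2}{M|g|}\to2\tau,\qquad \frac{\tau M|g|}{(c-\lambda_1)(\lambda_2-c)}\to2\tag{4.1}$$
uniformly.

Let $\psi$ be the angle from the radial direction to $v$. By rotational symmetry the SDD reduces to a system for $(R,\psi,l)$. At $l=0$ it reads
$$\dot R=\Phi'\cos2\psi,\qquad \dot\psi=\frac{\Phi''-(1+2\tau)\Phi'/R}{2\tau}\,\sin2\psi.$$
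The point $(1,\pi/4)$ is an equilibrium, with linearization $\delta\dot R=-2\,\delta\psi$ and $\delta\dot\psi=-2(1+\tau)\,\delta R$. It is hyperbolic, with stable direction $\delta\psi=\sqrt{1+\tau}\,\delta R$. To first order, $\rho=c-2\tau\,\delta\psi$ and $\sigma=c+2\tau\,\delta\psi$. So $\rho<c<\sigma$ on one branch of the local stable curve.

Fix a point on that branch. The stable manifold of $(1,\pi/4,0)$ is transversal to $\{l=0\}$, so it contains a nearby point for every small $l_0\ge0$. The corresponding solutions start with $\rho<c<\sigma$, remain in a compact part of the annulus, and have $|g|\to1$. With (4.1), this proves $\Lambda^*\ge2\tau$ and the last assertion.

*An elliptic orbit.* It remains to bound $\Lambda^*$ from below for small $\tau$. Take a noncircular ellipse with counterclockwise arclength $s$, tangent $T$, outer normal $N$, and curvature $\chi(s)$. Let $\bar\chi$ and $j>0$ be the mean and the variance of $\chi$. There are periodic functions $E_0$ and $E_1>0$ with
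$$E_0'=\chi-\bar\chi,\qquad E_1'=\chi(\chi-\bar\chi)-j.$$
In a thin tube about the ellipse, with normal coordinate $n$, put $E=E_0(s)+nE_1(s)+\frac12n^2E_2(s)$. On the ellipse,
$$g=E_1N+E_0'T,\qquad N^THT=E_1'-\chi E_0'=-j,\qquad N^THN=E_2.$$

Let $v=\cos\psi\,N+\sin\psi\,T$ bisect the angle between $g$ and $T$. Since $E_1>0$, we have $0<\psi<\pi/2$. Also $-Q_vg=|g|T$, so the translation equation with $l=0$ moves $x$ along the ellipse. In this motion $v$ turns at the rate $\vartheta=|g|(\chi+\psi')$, which depends on neither $\tau$ nor $E_2$. The rotation equation holds exactly when
$$\tfrac12(T^THT-E_2)\sin2\psi-j\cos2\psi=-\tau\vartheta.$$
As $T^THT=E_0''+\chi E_1$, this defines a smooth periodic function $E_2$, which is affine in $\tau$.

We obtain a periodic orbit, along which
$$\gamma\ge\sigma-\rho=(T^THT-E_2)\cos2\psi+2j\sin2\psi=\frac{2(j-\tau\vartheta\cos2\psi)}{\sin2\psi}\ge j$$
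for all $\tau$ below some $\tau_0>0$. Both $M$ and $|g|$ are bounded uniformly for these $\tau$. Thus $k>0$ on the orbit, and $\gamma^2/(M|g|)$ has a positive lower bound independent of $\tau\le\tau_0$. For $\tau\ge\tau_0$ we use $\Lambda^*\ge2\tau_0$. ∎

### 4.2. Escape from a well in a network of coupled particles

Consider an energy of Frenkel–Kontorova type,
$$E(x)=\tfrac12x^TAx+W(x),\qquad W(x)=\sum_{i=1}^dW_i(x_i),$$
where the $x_i$ now denote coordinates. The matrix $A$ is the Laplacian of a connected weighted graph, with second eigenvalue $\nu$. The functions $W_i\in C^3$ have period 1. We assume that the critical points of $E$ are nondegenerate. Set
$$B_0=\max W-\min W,\quad B_1=\max|\nabla W|,\quad B_2=\max_i\|W_i''\|_\infty,\quad M=\max_i\|W_i'''\|_\infty.$$
Given $G_0\ge0$, put $G=B_1+(2B_1^2+2G_0^2+2\nu B_0)^{1/2}$.

COROLLARY 4.2. *Suppose that $\nu>2B_2+\sqrt{2\tau MG}$. Let $Z$ be a compact set of initial data with $|\nabla E(x_0)|\le G_0$ and $\rho<\nu/2<\sigma$. For each sufficiently small $l_0$, every solution starting in $Z$ converges, and almost every one converges to an index-1 saddle.*

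*Proof.* The energy is invariant under translation by $(1,\dots,1)$, and the proofs of section 2 apply unchanged on the quotient cylinder. Take $c=\nu/2$. By Weyl's inequality, $\lambda_1\le B_2$ and $\lambda_2\ge\nu-B_2$.

On $Z$ we have $V_c\le a_0:=\frac12G_0^2-\frac\nu2\min W$. Everywhere, $x^TAx\le|Ax|^2/\nu\le(|g|+B_1)^2/\nu$, and hence
$$V_c\ge\tfrac14(|g|-B_1)^2-\tfrac12B_1^2-\tfrac\nu2\max W.$$
Thus the sublevel sets of $V_c$ are compact on the cylinder, and $|g|\le G$ where $V_c\le a_0$. For $a$ slightly larger than $a_0$, condition (2.15) holds on $K=\{V_c\le a\}$. Both parts of Theorem 2.5 apply. ∎

For fixed $\tau$, $W$, and $G_0$, the condition on $\nu$ holds whenever the coupling is strong enough. The set $Z$ may be a neighborhood of a local minimum paired with its softest mode. Almost every such dimer leaves the convex well and converges to a transition state, although the Hessian changes index along the way.

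## 5. Conclusion

We have extended the linear stability theory of the SDD to a nonlinear convergence theory that needs no assumption on the Morse index along the path. A short, suitably oriented dimer that remains in a compact set satisfying (2.12) converges, and its limit is almost always an index-1 saddle. The required gap has the right order for every relaxation ratio and the right leading constant for slow rotation. When a fixed level separates the two lowest eigenvalues, Theorem 2.5 also gives conditions that guarantee confinement.

Several questions remain. The exact value of $\Lambda^*(\tau)$ is unknown. The orbits in section 4.1 are not shown to attract open sets, so the threshold for convergence from almost every initial state could be smaller. The admissible time step in Theorem 3.1 has not been made explicit. Extensions to saddles of higher index and to infinite-dimensional energies are left for future work.
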